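# Partly convex optimization and the price of non-convex parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider global minimization of a function $f(\theta,x)$ that is convex in a weight vector $x\in\mathbb R^n$ and only Lipschitz in a configuration $\theta$ from a compact metric space. This problem arises when a convex model is trained together with a few non-convex parameters. The standard approach solves a convex problem at every visited configuration, so the costs of search and training multiply. We determine the first-order oracle complexity for Lipschitz and for smooth objectives, in every dimension and at every accuracy. It is a sum over scales $r$ of the number of $r$-separated configurations times the cost of *halving* an optimization error of size $r$. For $m$ non-convex variables and unit Lipschitz constants, this gives $\Theta_m(\varepsilon^{-m}\min\{n,\varepsilon^{-2}\})$. Thus restarting the solver is optimal in high dimension and loses a logarithmic factor in fixed dimension. Our lower bound holds for randomized algorithms and for each prescribed profile of optimal values. Our algorithm, Tree-LCB, is deterministic and uses the guarantees of convex solvers as confidence intervals.

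## 1 Introduction

In the partly convex optimization problem, an agent is given a set $\Theta$ of configurations, a ball $X\subset\mathbb R^n$ of weights, and a first-order oracle for a function $f$ that is convex in the weights. Its goal is to solve

$$f^*=\min_{\theta\in\Theta}\varphi(\theta),\qquad \varphi(\theta)=\min_{x\in X}f(\theta,x),\tag{1}$$

to accuracy $\varepsilon$ with few oracle calls.

The extreme cases are classical: convex optimization when $\Theta$ is a point, and Lipschitz global optimization when $X$ is a point. To our knowledge, the complexity of their combination has remained open. The known lower bounds do not simply multiply, because a gradient computed at one configuration carries information about its neighbours. It is also unclear how to exploit this information. Without strong convexity, an arbitrarily small change of $\theta$ can move the minimizer across $X$.

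We start from an idea of Dorn, Katrutsa, Latypov and Soboleva [1]. They turn the convergence guarantee of an optimizer into a lower confidence bound (LCB) on its optimal value, and they train a candidate only while this bound is competitive. Their candidates are finitely many unrelated functions. In our setting the information behind a confidence bound can be passed to nearby candidates.

Our contributions are as follows.

- We prove a lower bound for every $\frac12$-Lipschitz profile $\varphi$, valid for randomized algorithms (Theorem 1).
- We show that optimistic selection matches it up to a factor $O(\log 2n)$ without knowing $\varphi$, and without this factor in high dimension (Theorem 2).
- We remove the factor in the worst case, and for each profile when $f^*$ is known (Theorem 3). This determines the minimax complexity of (1) (Corollary 1).

Throughout, bounds match up to absolute constants in front and in the packing radii.

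**Related works.** Problems with few non-convex variables are a long-standing topic in global optimization [2]. For Lipschitz functions with exact evaluations, optimistic tree search [3] and its instance-dependent complexity [4] are well understood.

The closest results concern multi-fidelity optimization [5, 6], where an evaluation of $\varphi$ to accuracy $r$ has a prescribed price. De Montbrun and Gerchinovitz [6] bound the total cost by a sum of packing numbers weighted by these prices. They also prove a lower bound within a logarithmic factor of that sum. Applied to (1), their upper bound pays for a complete convex solve at each evaluation. Their lower bound does not cover algorithms that see and reuse gradients.

Nested methods have also been studied for jointly convex min-min problems [7] and for saddle-point problems with a small block [8]. Both rely on convexity or concavity in the outer variable. For a single convex problem, see [9, 10]. We claim no novelty in that case.

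## 2 Problem statement

### 2.1 Partly convex optimization

Let $(\Theta,d)$ be a compact metric space, and let $X=R\mathbb B$, where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^n$. Every $f(\theta,\cdot)$ is convex, and

$$|f(\theta,x)-f(\theta',x)|\le d(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta,\ x\in X.\tag{2}$$

A call at $(\theta,x)$ returns the value and a subgradient $f'(\theta,x)$ in $x$. An algorithm is *valid* if, on every instance, with probability at least $2/3$ it returns a queried point of value at most $f^*+\varepsilon$. We call $\varphi$ the *profile* of the instance.

### 2.2 Applications

**Learning a feature map.** Let $f(\theta,x)=\mathbb E\,\mathrm{loss}(\langle x,\Phi_\theta(\xi)\rangle,y)$ for a convex $1$-Lipschitz loss. The configuration may contain kernel bandwidths or the parameters of a small first layer. Then (2) holds with $d(\theta,\theta')=R\,\mathbb E\|\Phi_\theta(\xi)-\Phi_{\theta'}(\xi)\|$.

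**Structured model selection.** A general metric allows discrete and continuous choices to be mixed. A finite set of mutually distant configurations gives the unrelated candidates of [1].

### 2.3 Notation for function classes

We consider two classes.

- *Lipschitz:* $\|f'\|\le M$. Here $B=MR$ and $p=1/2$.
- *Smooth:* $f'(\theta,\cdot)$ is $L$-Lipschitz and $\|f'\|\le2LR$. Here $B=LR^2$ and $p=2$.

We assume $\operatorname{diam}\Theta\le B$ and $0<\varepsilon\le B$. The projected subgradient method and the accelerated gradient method, respectively, have error $O(g(j))$ after $j$ calls, where $g(j)=Bj^{-p}$ [11]. Define the *halving cost*

$$h(r)=\min\{n,(B/r)^{1/p}\}.$$

Let $P(A,r)$ be the largest number of points of $A$ with pairwise distances greater than $r$. Put $\Theta_r=\{\theta:\varphi(\theta)\le f^*+r\}$ and

$$S_a(\varphi,\varepsilon)=\sum_{r\in\{B,B/2,\dots\},\ r\ge\varepsilon}P(\Theta_r,ar)\,h(r).\tag{3}$$

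The constant profile $\varphi=0$ maximizes this sum. In a doubling metric space, changing $a$ by a constant factor changes (3) by a factor depending only on the doubling constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 3 Lower bounds

**Theorem 1.** Let $a=2^{23}$, and let $\varphi$ be any $\frac12$-Lipschitz function on $\Theta$. In either class, every valid algorithm makes $\Omega(S_a(\varphi,\varepsilon))$ calls in expectation on some instance with profile $\varphi$.

The proof is in Appendix A. It groups configurations into clusters and hides about $h(r)$ independent secrets per cluster of scale $r$. A valid algorithm must uncover most of them.

**Remark 1.** The proof applies to every oracle whose answer depends only on $f$ in an arbitrarily small neighbourhood of the query. In particular, derivatives in $\theta$ do not help.

## 4 Tree-LCB algorithm

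Let $r_k=2^{-k}B$, and let $K$ be the first index with $3r_K\le\varepsilon$. The nodes of level $k\le K$ form a maximal set of configurations with pairwise distances greater than $r_k$. Each node of level $k+1$ is given a parent of level $k$ within distance $r_k$. Level $0$ consists of a single root.

**Definition 1.** To *evaluate* a node $v$ of level $k$, with configuration $\theta_v$, is to find $x_v$ such that $U_v:=f(\theta_v,x_v)\le\varphi(\theta_v)+r_k$. Its index is $\mathrm{LCB}(v)=U_v-3r_k$.

The index subtracts $r_k$ for the optimization error and $2r_k$ for the distance to the configurations that $v$ represents.

**Algorithm 1 (Tree-LCB).**

*Optimistic rule.*
1. Evaluate the root and mark it open.
2. Select the open node $v$ with the smallest LCB.
3. If $v$ has level $K$, return $(\theta_v,x_v)$. Otherwise close $v$, evaluate and open its children, and go to step 2.

*Depth-first rule with threshold $\lambda\in\mathbb R\cup\{\infty\}$.*
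1. Traverse the tree depth first, evaluating each node on arrival. Enter its children only if its LCB is at most $\lambda$.
2. If the best value found is at most $\lambda+\varepsilon$, return that point. Otherwise repeat with $\lambda=\infty$.

**Lemma 1.** Both rules return an $\varepsilon$-minimizer. The optimistic rule, and the depth-first rule with $\lambda=f^*$, evaluate at most $P(\Theta_{8r_k},r_k)$ nodes of level $k$.

*Proof.* Take a node of level $K$ within $r_K$ of an optimal configuration. Its ancestor of level $k$ is within $2r_k$ of that configuration. Hence every node on this path has $\mathrm{LCB}\le f^*$.

Under the optimistic rule one node of the path is always open, so every selected node has $\mathrm{LCB}\le f^*$. The returned value is therefore at most $f^*+3r_K$. The depth-first rule evaluates the whole path if $\lambda\ge f^*$. If $\lambda<f^*$, any value accepted in step 2 is $\varepsilon$-optimal.

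In both cases of the second claim, an evaluated node $v$ of level $k\ge1$ has a parent with $\mathrm{LCB}\le f^*$. Thus $\varphi(\theta_v)\le f^*+4r_{k-1}=f^*+8r_k$. ∎

Since $h(r/8)\le64h(r)$, $8r_K\ge\varepsilon$ and $\Theta_B=\Theta$, we have

$$\sum_{k\le K}P(\Theta_{8r_k},r_k)\,h(r_k)=O(S_{1/8}(\varphi,\varepsilon)).\tag{4}$$

Call a node *coarse* if $r_k\ge g(n)$, and *fine* otherwise. We evaluate a coarse node by running the gradient method from scratch, at cost $O(h(r_k))$. It remains to evaluate a fine node with about $n$ calls, however small $r_k$ is. Table 1 shows the resulting rates.

**Table 1.** Minimax complexity for $\Theta=[0,1]^m$ with $d(\theta,\theta')=\Lambda\|\theta-\theta'\|_\infty$ and $\varepsilon\le\Lambda\le B$, up to factors depending only on $m$.

| Class | Oracle calls |
|---|---|
| Lipschitz | $(\Lambda/\varepsilon)^m\min\{n,M^2R^2/\varepsilon^2\}+n\log_+\frac{MR}{\varepsilon\sqrt n}$ |
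| Smooth | $(\Lambda/\varepsilon)^m\min\{n,\sqrt{LR^2/\varepsilon}\}+n\log_+\frac{LR^2}{\varepsilon n^2}$ |

If every evaluation starts from scratch, the logarithmic term is also multiplied by $(\Lambda/\varepsilon)^m$.

### 4.1 Optimistic case

We use two facts about the centroid $z$ of a convex body $Q\subset\mathbb R^n$. Every closed halfspace containing $z$ contains at least $1/e$ of the volume [12]. Every linear functional $\ell$ satisfies $\max_Q\ell-\ell(z)\ge(\max_Q\ell-\min_Q\ell)/(n+1)$ [13].

Write $Z_\theta(r)=\{x\in X:f(\theta,x)\le\varphi(\theta)+r\}$. By (2) and convexity,

$$Z_\theta(r)\subset Z_{\theta'}(r+2d(\theta,\theta')),\qquad \operatorname{vol}Z_\theta(tr)\le t^n\operatorname{vol}Z_\theta(r)\quad(t\ge1).\tag{5}$$

A *frame* for $(\theta,r)$ is a convex body $Q$ such that

$$Z_\theta(5r)\subset Q\subset X,\qquad \operatorname{vol}Q\le(2n)^{3n}\operatorname{vol}Z_\theta(6r).$$

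For a coarse node, $X$ itself is a frame, because $X=Z_\theta(4B)$ and $r\ge B/n^2$.

**Lemma 2.** Given a frame for $(\theta',2r)$ and a configuration $\theta$ with $d(\theta,\theta')\le2r$, one can find a point of $Z_\theta(r)$ and a frame for $(\theta,r)$ with $O(n\log2n)$ calls.

*Proof.* By (5), the given frame $Q$ contains $Z_\theta(6r)$ and satisfies

$$\operatorname{vol}Q\le(128n^3)^n\operatorname{vol}Z_\theta(r).\tag{6}$$

Run the center-of-gravity method from $Q$. After $O(n\log2n)$ cuts the remaining volume is below $\operatorname{vol}Z_\theta(r)$, so a point of $Z_\theta(r)$ has been discarded. A discarded point is no better than the query that discarded it. Hence the best query $p_0$ lies in $Z_\theta(r)$. A zero subgradient gives such a point at once.

Let $Y=\{x\in X:f(\theta,x)\le f(\theta,p_0)+5r\}$, so that $Z_\theta(5r)\subset Y\subset Z_\theta(6r)$. Starting again from $Q$, we build a simplex in $Y$, in the manner of Betke and Henk [14].

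For $i=1,\dots,n$, fix a nonzero linear functional $\ell_i$ that is constant on $p_0,\dots,p_{i-1}$. Let $z$ be the centroid of the current $Q$, and choose the sign of $\ell_i$ so that $\ell_i(z)\ge\ell_i(p_0)$. Let $y$ maximize $\ell_i$ on $Q$, and query $q=z+(y-z)/(4n)$. If $q\in Y$, set $p_i=q$. Otherwise intersect $Q$ with $\{x:\langle f'(\theta,q),x-q\rangle\le0\}$, which contains $Y$, and repeat.

The point $q$ is the centroid of $y+(1-\frac1{4n})(Q-y)\subset Q$. Each cut therefore removes at least a fraction $(1-\frac1{4n})^n/e>1/4$ of the volume. By (6) there are $O(n\log2n)$ cuts.

The matrix $(\ell_i(p_j-p_0))_{i,j}$ is triangular. Its $i$-th diagonal entry is at least $1/(8n^2)$ times the range of $\ell_i$ on the final $Q$. Enclosing $Q$ in the parallelotope defined by these ranges gives

$$\operatorname{vol}Q\le(8n^2)^n\,n!\operatorname{vol}\operatorname{conv}(p_0,\dots,p_n)\le(2n)^{3n}\operatorname{vol}Y.\qquad∎$$

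**Theorem 2.** The optimistic rule makes $O(S_{1/8}(\varphi,\varepsilon)\log2n)$ calls on every instance with profile $\varphi$. If $\varepsilon\ge6g(n)$, it makes $O(S_{1/8}(\varphi,\varepsilon))$ calls.

*Proof.* Evaluate each fine node by Lemma 2 from the frame of its parent, and apply Lemma 1 and (4). If $\varepsilon\ge6g(n)$, then $r_K>\varepsilon/6\ge g(n)$ and all nodes are coarse. ∎

### 4.2 Depth-first case

To remove the factor $\log2n$, we share all cuts between nodes. An expensive evaluation then makes later ones cheaper.

Our potential is that of the inscribed ellipsoid method [15], with an added second-moment penalty. Let $\rho=R/\sqrt n$. For a compact convex set $Y$ that contains a ball centered in $X$, define

$$\Psi(Y)=\max\Big\{\log\det\frac{\Sigma}{\rho^2}-\frac{\|z\|^2+\operatorname{tr}\Sigma}{\rho^2}\ :\ z\in X,\ \Sigma\succ0,\ z+\Sigma^{1/2}\mathbb B\subset Y\Big\}.$$

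This is monotone under inclusion. We call a maximizing $z$ a *center* of $Y$.

**Lemma 3.** Let $Y$ and $Y'$ be two such sets.

(a) $\Psi(Y)\le0$. If $Y$ contains a ball of radius $\gamma\le\rho$ centered in $X$, then $\Psi(Y)\ge-2n-2n\log(\rho/\gamma)$.

(b) If $(1-t)x+tY\subset Y'$ for some $x\in X$ and $t\in(0,1]$, then $\Psi(Y)\le\Psi(Y')+n+2n\log(1/t)$.

(c) If $Y'\subset Y$ omits a center of $Y$, then $\Psi(Y')\le\Psi(Y)-1/5$.

*Proof.* For (a), apply $\log u\le u$ to the eigenvalues, and use the given ball as a candidate. For (b), use the image of an optimal ellipsoid under the homothety. In both cases the center contributes at most $R^2/\rho^2=n$ to the penalty.

For (c), let $(z,\Sigma)$ and $(z',\Sigma')$ be optimal for $Y$ and $Y'$, with $z\notin Y'$. Write $\Sigma=WW^\top$ and $\Sigma'=WD^2W^\top$ with $D$ positive and diagonal. Put $\bar z=(z+z')/2$. We find an ellipsoid in $Y$, centered at $\bar z$, whose objective is at least $\frac12(\Psi(Y)+\Psi(Y'))+\log\frac98$. This suffices, since $2\log\frac98>\frac15$.

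Suppose some $D_{ii}\le1/2$. The ellipsoid $\bar z+\frac12W(I+D)\mathbb B$ lies in $Y$ by convexity, and its penalty is at most the average of the two penalties. Its log-determinant exceeds the average by $\sum_i\log\frac{(1+D_{ii})^2}{4D_{ii}}\ge\log\frac98$.

Otherwise put $\eta=(z-z')/2$ and $\bar\Sigma=WDW^\top+\eta\eta^\top$. For a direction $u$, let $\mu$ be the support function of $Y-\bar z$ at $u$. Then $\mu-\langle\eta,u\rangle\ge\|W^\top u\|$ and $\mu+\langle\eta,u\rangle\ge\|DW^\top u\|$. Multiplying and using Cauchy–Schwarz gives $\mu^2\ge u^\top\bar\Sigma u$, so $\bar z+\bar\Sigma^{1/2}\mathbb B\subset Y$.

Its penalty is at most the average, because $\|\bar z\|^2+\|\eta\|^2=\frac12(\|z\|^2+\|z'\|^2)$ and $D\preceq\frac12(I+D^2)$. Its log-determinant exceeds the average by $\log(1+\|D^{-1/2}W^{-1}\eta\|^2)$. Since $z\notin Y'$, we have $\|D^{-1}W^{-1}\eta\|>1/2$. Together with $D\succeq I/2$, this makes the excess at least $\log\frac98$. ∎

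**Evaluation of a fine node.** We store affine minorants $\ell_s$ of the functions $f(\theta_s,\cdot)$. These are all linearizations returned by the oracle, together with the constant $U_v-r_k$ for each evaluated node. The model

$$\underline f(\theta,x)=\max_s\{\ell_s(x)-d(\theta,\theta_s)\}$$

is at most $f$, is convex in $x$, is $1$-Lipschitz in $\theta$, and only increases with time.

For a fine node of level $k$ with configuration $\theta$, set $\gamma=\rho r_k/(16g(n))$, and query the parent's solution $y$ at $\theta$. The gap $E=f(\theta,y)-\min_X\underline f(\theta,\cdot)$ is initially at most $6r_k$. While $E>r_k$, run a *phase* of the following accelerated level method (cf. [16]). Freeze $E$ and $c=f(\theta,y)-E/2$, and repeat:

1. Let $z$ be a center of $Y=\{x\in X:\underline f(\theta,x)\le c\}+\gamma\mathbb B$. Query $(1-\frac1n)y+\frac1nz$ and store its linearization $\ell$.
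2. Let $x^+$ minimize $\ell$ on $X\cap(z+\gamma\mathbb B)$. If $\ell(x^+)\le c$, replace $y$ by $(1-\frac1n)y+\frac1nx^+$ and query it. We call such an iteration a *descent*, and any other a *cut*.
3. End the phase if $f(\theta,y)\le c+E/4$ or $\min_X\underline f(\theta,\cdot)\ge c-E/4$.

Each phase multiplies the gap by at most $3/4$, so a node needs at most seven phases. The final $y$ satisfies Definition 1.

**Lemma 4.** In a depth-first traversal, the fine nodes use $O(n)$ calls each on average.

*Proof.* We first count descents. The new $y$ is within $\gamma/n$ of the point where $\ell$ was computed. The error of $\ell$ there is at most $2M\gamma/n$ or $L\gamma^2/(2n^2)$, depending on the class. Both are at most $E/(8n)$. Since $f(\theta,y)>c+E/4$ before the iteration, the new value is at most

$$\Big(1-\frac1n\Big)f(\theta,y)+\frac cn+\frac E{8n}\le f(\theta,y)-\frac E{8n}.$$

A phase therefore has at most $2n$ descents.

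A cut removes $z$ from $Y$. Let $Y^{\rm first}$ and $Y^{\rm last}$ be the sets used in the first and last iterations of a phase. By Lemma 3 the phase terminates, and its number of cuts is at most

$$1+5\big(\Psi(Y^{\rm first})-\Psi(Y^{\rm last})\big).\tag{7}$$

Now fix a maximal subtree of evaluated fine nodes, and let $N$ be its size. Consider two consecutive phases in it, and mark the quantities of the second with primes. If their nodes are at tree distance $j\ge0$, then

$$E'\le6\cdot2^jE,\qquad d(\theta,\theta')\le2^{j+1}E,\qquad\gamma'\le2^j\gamma.$$

Let $\underline f$ be the model that defines $Y^{\rm last}$. We have $c'\le\varphi(\theta')+E'/2$ and $\varphi(\theta)\le c+E/2$. Hence every $x$ in the initial level set of the second phase satisfies

$$\underline f(\theta,x)\le c'+d(\theta,\theta')\le c+\tfrac12(E+E')+2d(\theta,\theta')\le c+2^{j+3}E.$$

The first phase had not yet ended, so some $\bar x\in X$ has $\underline f(\theta,\bar x)<c-E/4$. With $t=2^{-j-6}$, convexity gives $(1-t)\bar x+t(Y')^{\rm first}\subset Y^{\rm last}$. By Lemma 3(b), the potential rises by $O(n(1+j))$ between the two phases.

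In a depth-first traversal the distances $j$ sum to at most $2N$. The first potential is at most $0$. The last is at least $-O(nN)$ by Lemma 3(a), since $\rho/\gamma\le2^{N+5}$ throughout the subtree. Summing (7) gives $O(nN)$ cuts. ∎

**Theorem 3.** The depth-first rule with $\lambda=\infty$ makes $O(S_{1/8}(0,\varepsilon))$ calls. With $\lambda=f^*$ it makes $O(S_{1/8}(\varphi,\varepsilon))$ calls.

*Proof.* In both cases there is one traversal. For $\lambda=f^*$, combine Lemmas 1 and 4 with (4). For $\lambda=\infty$, level $k$ has at most $P(\Theta,r_k)$ nodes, and we apply (4) to the constant profile. ∎

**Corollary 1.** The minimax complexity of (1), deterministic or randomized, is $\Omega(S_{2^{23}}(0,\varepsilon))$ and $O(S_{1/8}(0,\varepsilon))$. In particular, the rates in Table 1 are tight.

*Proof.* Apply Theorems 1 and 3. For the cube, $P(\Theta,ar)$ has order $1+(\Lambda/r)^m$ for both values of $a$. The sum of $(\Lambda/r)^mh(r)$ has the order of its last term, and $\sum_rh(r)$ has order $h(\varepsilon)+n\log_+(g(n)/\varepsilon)$. ∎

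## 5 Conclusion and limitations

We determined the oracle complexity of partly convex optimization. Each configuration that is still competitive at a given scale costs one halving of the optimization error. In high dimension this is as expensive as training from scratch. In fixed dimension it is $O(n)$ calls at every accuracy.

**Limitations.** When $f^*$ is unknown and $\varepsilon<6g(n)$, a factor $\log2n$ remains between the bounds for an individual profile. We count only oracle calls, and the constants are large. The algorithm needs the metric and the class parameters. We do not treat noisy oracles, additional smoothness in $\theta$, or selection by a separate validation loss.

## Appendix A. Proof of the lower bound

For a single configuration, the construction draws on the nested boxes of [9], the guessing argument of [17], and the smoothing of staggered affine functions in [18]. Our task is to make many such problems coexist under (2) without revealing one another. The tree notation below is independent of Section 4.

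Normalize $\min\varphi=0$. If $\varepsilon>2^{-11}B$, then $S_a=O(1)$ and the theorem is trivial. Otherwise put

$$s_k=2^{-10k-5}B,\qquad n_k=\min\{n,2^{10k/p}\},$$

and let $K$ be the last index with $s_K\ge64\varepsilon$. Let $k_0$ be the first $k\le K$ with $n_k=n$, or $K$ if there is none. Set $w_k=R/\sqrt{n_k}$ for $k\le k_0$, and $w_k=w_{k-1}/8$ afterwards. Both $w_k$ and $s_k/w_k$ are nonincreasing.

### A.1 Clusters

Start with $A_{K+1}=\emptyset$. For $k=K,\dots,0$, obtain $A_k$ from $A_{k+1}$ by adding points of $\Theta_{s_k/64}$ for as long as possible, each at distance greater than $32s_k$ from all points already chosen.

The *clusters* of level $k$ are the connected components of $A_k$ when points at distance at most $32s_k$ are joined. A newly added point is a singleton cluster, called a *leaf*. Every other cluster is a union of clusters of level $k+1$, its children.

The *nodes* are all clusters of level at least $k_0$ and all leaves of smaller level. They form a forest whose roots are the nodes of level at most $k_0$. Let $H$ be the sum of $n_k$ over all nodes, where $k$ is the level of the node.

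**Lemma 5.** $S_a(\varphi,\varepsilon)=O(H)$.

*Proof.* Let $N_k$ be the number of clusters of level $k$. A cluster of level $k\le k_0$ contains a root of some level $l\ge k$, and $\sum_{k\le l}n_k\le3n_l$ for $l\le k_0$. Hence $\sum_kn_kN_k\le3H$.

The clusters of level $k$ have spanning trees of total length at most $32\sum_{l>k}N_ls_{l-1}$. Indeed, merging the clusters of level $l$ takes at most $N_l$ edges of length at most $32s_{l-1}$. By walking around it, a tree of length $\ell$ contains at most $1+2\ell/r$ points with pairwise distances greater than $r$. Every point of $\Theta_{s_k/64}$ is within $32s_k$ of $A_k$, so

$$P(\Theta_{s_k/64},96s_k)\le P(A_k,32s_k)\le N_k+2\sum_{l>k}N_l\,s_{l-1}/s_k.$$

Multiplying by $n_k$, using $n_k\le n_l$ and summing gives $\sum_kn_kP(\Theta_{s_k/64},96s_k)\le12H$.

For a scale $r\le s_0/64$ in (3), take the last $k$ with $s_k\ge64r$. Then $k\le K$, $ar\ge96s_k$ and $h(r)=O(n_k)$. Each $k$ serves at most ten scales. The remaining scales have $ar>B$ and contribute $O(1)$. ∎

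### A.2 Hard functions

A *family* is either the set of children of one node or the set of all roots of one level. Empty families are ignored. Each family has a center, written $z_v$ for any member $v$. Families of roots have center $0$.

A node $v$ of level $k$ holds $n_k$ *secrets* $(\sigma_i,b_i)$, each uniform on $\{\pm1\}\times\{1,\dots,n_k\}$. All secrets are independent. The children of $v$, if any, have center

$$z_v^+=z_v+\frac{w_k}2\sum_{i\le n_k}\sigma_ie_i.$$

In a tree with a root of level $l$, these points are supported on $n_l$ coordinates, each at most $w_l$ in absolute value. They therefore lie in $X$.

We define *pieces* $q(\theta,x)$, each with a tolerance $\delta_q$. Each secret of $v$ gives the piece

$$s_k\Big[\frac{1+b_i/n_k}8-\frac{\sigma_i(x-z_v)_i}{w_k}\Big]-\frac{d(\theta,v)}2,\qquad\delta_q=\frac{s_k}{8n_k}.\tag{8}$$

Each family of level $k$, with center $z$ and union $G$, gives $2n$ pieces called *walls*:

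$$s_k\Big[\pm\frac{2(x-z)_i}{w_k}-3\Big]-\frac{d(\theta,G)}2,\qquad\delta_q=s_k.$$

Define the floors $\beta_0=0$ and, for each leaf $u$ of level $k$, $\beta_u(\theta)=-(s_k/16-d(\theta,u)/2)_+$. For each floor $\beta$, let

$$F(\theta,x)=\min_{\tau\ge\beta(\theta)}\Big\{\tau+\sum_q\frac{(q(\theta,x)-\tau)_+^2}{2\delta_q}\Big\}.\tag{9}$$

Write $f_0$ and $f_u$ for the corresponding functions $\varphi+F$.

At a minimizing $\tau$ we have $\sum_q(q-\tau)_+/\delta_q\le1$, so $\tau\ge q-\delta_q$ for every piece. Applying this to a subset of the pieces, and using continuity, gives the following.

**Deletion rule.** Suppose that at some point every deleted piece is strictly below the floor, or strictly below $q-\delta_q$ for some retained piece $q$. Then the deletion does not change $F$ near that point.

Fix a node $v$ of level $k$, and put $t=\|x-z_v\|_\infty/w_k$. The pieces *below* $v$ are the secret pieces and walls of its proper descendants. Their slopes are at most $s_k/(64w_k)$, and their centers are within $w_k$ of $z_v$ in the maximum norm. Consequently,

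$$\begin{aligned}
q&\le s_k(t+2)/64-d(\theta,v)/2&&\text{for every piece below }v,\\
q&\le s_k(t+1/4)-d(\theta,v)/2&&\text{for every secret piece of }v,\\
q-\delta_q&\ge s_k(2t-4)-d(\theta,v)/2&&\text{for some wall of the family of }v.
\end{aligned}\tag{10}$$

Call $v$ *awake* at $\theta$ if $d(\theta,v)<10s_k$. The parent of an awake node is awake, and distinct clusters of level $k$ are more than $32s_k$ apart. The awake nodes therefore form a path from a root, possibly empty. The *live* pieces are the secret pieces of awake nodes, the walls of their children, and the walls of roots.

**Lemma 6.** Near any point, only its live pieces matter in (9). All the functions $f_0$ and $f_u$ belong to the class. The profile of $f_0$ is $\varphi$, and $\min f_u<-\varepsilon$ for every leaf $u$.

*Proof.* A piece that is not live belongs to, or lies below, a topmost node $v$ that is not awake. Let $l$ be its level. The walls of its family are live, and $t+1/4<\max\{2t-4,5\}$. By (10), the deletion rule applies provided that

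$$5s_l-d(\theta,v)/2\le\beta(\theta).$$

This is immediate if $\beta(\theta)=0$. Otherwise $\theta$ is within $s_k/8$ of the leaf $u$ of level $k$ that defines the floor. Separation of clusters then gives $d(\theta,v)\ge31\max\{s_l,s_k\}$, which suffices.

The function $F$ is convex in $x$, as a partial minimum of a jointly convex function. It is $\frac12$-Lipschitz in $\theta$, because the pieces and the floor are and $\tau$ can be shifted. Hence (2) holds.

For fixed $\tau$, the expression in (9) has a Lipschitz gradient in $x$. So $F(\theta,\cdot)$ has a quadratic upper bound at each point and is differentiable. Its gradient combines the slopes of the pieces with total weight at most one, and has norm at most $2s_0/R=B/(16R)$.

In the smooth class we also need the curvature. Each piece depends on one coordinate. Per coordinate, an awake node of level $k$ contributes at most $8n_ks_k/w_k^2$, which is at most $8s_0/R^2$ for a root. The live walls of level $k$ contribute at most $8s_k/w_k^2$. The ratio $s_k/w_k^2$ falls by a factor of at least $16$ per level. The total is at most $18s_0/R^2\le L$.

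It remains to compute the minima. If no node is awake, all live pieces are negative at $x=0$. Otherwise take $x=z_v^+$ for the last awake node $v$, and let $j$ be the level of its root.

- A live secret piece of level $l$ is at most $s_l(\frac14-\frac38)=-s_l/8$.
- A live wall of level $l$ is at most $-s_l$ if $x$ is within $w_l$ of its center in the maximum norm. This covers all live walls except those of roots of level $l>j$.
- If such roots exist, the awake root is a leaf, and they are at distance at least $22s_j$ from $\theta$. Their walls are at most $2s_lw_j/w_l-11s_j\le-s_j$.

Thus $\min_XF(\theta,\cdot)=0$ for the floor $\beta_0$. At a leaf $u$ of level $k$, all live pieces at $z_u^+$ are at most $-s_k/8$. Hence $\min f_u\le s_k/64-s_k/16<-\varepsilon$. ∎

### A.3 Proof of Theorem 1

We simulate the oracle of $f_0$ by *tests*. A test asks whether a secret equals a given candidate value, and it is never repeated. A successful test is a *hit*.

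**The simulation.** At a query $(\theta,x)$, take the first awake node $v$ that has an unknown secret, and let $k$ be its level. Its center is known. Call a candidate *high* if its bracket in (8) is at least $(1+1/n_k)/8$. At least $n_k$ of the $2n_k$ candidates of each secret are high. Test the untested high candidates of the unknown secrets of $v$, in decreasing order of their value at the query.

- If there is no hit, disclose all remaining secrets of $v$ and proceed to the next awake node.
- At the first hit, with piece $q$, also test all remaining candidates of unknown secrets of $v$ whose value is at least $q-\delta_q$. Then stop. There are at most $4n_k$ such candidates, two for each coordinate and sign.

In the second case, the unknown pieces of $v$ are strictly below $q-\delta_q$. Moreover,

$$q-\delta_q\ge s_k/8-d(\theta,v)/2.\tag{11}$$

Since $(t+2)/64<\max\{1/8,2t-4\}$, inequalities (10) and (11) let us delete all pieces below $v$ as well. If the simulation never stops at a hit, all live pieces are known. In either case, the information obtained determines $f_0$ near the query. Given this information, the unknown secrets remain independent and uniform on their untested candidates.

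**Information per call.** Call a hit *early* if it occurs within the first $n_k$ tests of its secret. Each such test succeeds with conditional probability at most $1/n_k$. One call therefore yields at most $1+4=5$ early hits in conditional expectation. Let $T$ be the number of calls on $f_0$, and assume $\mathbb ET<\infty$, since otherwise we are done. Then

$$\mathbb E[\text{number of early hits}]\le5\,\mathbb ET.\tag{12}$$

**Every secret is usually uncovered.** Fix a leaf $u$ of level $k$, and suppose that it still has an unknown secret at the end of the run. We claim that $f_u=f_0$ near every query.

If $d(\theta,u)>s_k/8$, the two floors agree near $\theta$. Otherwise $u$ is awake, so the simulation stopped at a hit in $u$ or in an ancestor of $u$. By (11), the minimizing $\tau$ in (9) is then positive near the query, and the floor is irrelevant. This proves the claim.

With the same random choices, the algorithm thus returns the same point on $f_u$ as on $f_0$. Its value is nonnegative, so the algorithm fails on $f_u$ by Lemma 6. By validity, this event has probability at most $1/3$. Secrets of a node are tested only after those of its ancestors are known, and every node contains a leaf. Hence each secret is known at the end with probability at least $2/3$.

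**Counting.** A known secret either had an early hit or failed its first $n_k$ tests. This includes disclosed secrets, because all their high candidates have failed. The probability of failing the first $n_k$ tests is at most

$$\prod_{i=0}^{n_k-1}\Big(1-\frac1{2n_k-i}\Big)=\frac12.$$

So each of the $H$ secrets has an early hit with probability at least $1/6$, and (12) gives $\mathbb ET\ge H/30$. Some fixed choice of the secrets attains this bound. The resulting instance has profile $\varphi$ by Lemma 6, and Lemma 5 completes the proof. ∎
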